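\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\st}{\mathrm{st}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\qu}[1]{\tilde{#1}}
\newcommand{\vqu}[1]{\tilde{\mathbf{#1}}}
\newcommand{\dq}[1]{\hat{#1}}
\newcommand{\vdq}[1]{\hat{\mathbf{#1}}}
\newcommand{\dqset}{\hat{\mathbb Q}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Short Convergence Proof of the Power Method for a Dual Quaternion Hermitian Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Cui and Qi that the power method converges linearly to a strict dominant eigenpair of a dual quaternion Hermitian matrix. We first note that normalization is a smooth map which, up to sign, ignores invertible dual number factors. Then both convergence rates follow from the formula for the $k$-th power of a dual number, and no quotient or square root of dual number sequences has to be estimated. The proof also determines the polynomial factors left unspecified in the theorem. If $r$ is the usual eigenvalue ratio, then the eigenvector and eigenvalue errors are $O(r^k)$ and $O(r^{2k})$ in the standard parts, and $O(kr^k)$ and $O(kr^{2k})$ in the dual parts. The result of Cui and Qi on general dominant eigenvalues follows as a corollary. An example shows that all four orders are attained.
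\end{abstract}

\section{Introduction}

Eigenpairs of dual quaternion Hermitian matrices are used to recover rigid body poses from relative measurements, for example in simultaneous localization and mapping \cite{CQ24} and in $\mathrm{SE}(3)$ synchronization \cite{HBS23,ZZS26}. In \cite{QL21}, Qi and Luo proved that such a matrix has an orthonormal basis of eigenvectors, with dual numbers as eigenvalues. In \cite{CQ24}, Cui and Qi introduced a power method for these matrices. Their main result \cite[Theorem 4.1]{CQ24} concerns a strict dominant eigenvalue $\lambda_1$. It says that, up to polynomial factors in $k$, the eigenvector error after $k$ steps is of order $r^k$ and the eigenvalue error is of order $r^{2k}$, where $r<1$ is the eigenvalue ratio of the standard part of the matrix.

The proof in \cite{CQ24} writes the coefficients of the $k$-th iterate as quotients with a dual square root in the denominator. It estimates this denominator by rationalizing a difference of two square roots. It then makes three further estimates of quotients: for the dominant coefficients, for the other coefficients, and for the eigenvalue. Chen and Zhang \cite{CZ25} stated the corresponding theorem for dual complex adjoint matrices, modelled on that of \cite{CQ24}. Yang, Qi and Cui \cite{YQC25} treated non-Hermitian matrices, using a Jordan-like form and an inequality for the dual part of a difference of norms. In that generality they do not obtain the doubled rate for the eigenvalue. The argument in \cite{CQ24} is the shortest earlier proof of the whole theorem that we know.

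In this paper, we prove the theorem without any of these estimates. We divide the matrix by the dual number $\lambda_1$, dual part included. This changes the iterates only by signs, and it makes the \emph{unnormalized} iterates converge. Normalization is then applied near one fixed vector, where it is differentiable, so it preserves the rate. An exact identity turns the eigenvector rate into the eigenvalue rate.

The tools are classical. For real symmetric matrices, factoring out $\lambda_1^k$ and using the quadratic accuracy of the Rayleigh quotient are textbook steps; see \cite[Section 8.2]{GVL13} and \cite[Lecture 27]{TB97}. The eigenvector expansion, the power formula \eqref{equ:power} and the scalar identity $a/|a|=\sgn(a_{\st})$ are already used in \cite{CQ24}. The dual quaternion Rayleigh quotient was studied by Duan, Wang and Duan \cite{DWD23}. Zhao, Zhu and So \cite[Lemma 2.5]{ZZS26} used a Lipschitz-type bound for the normalization of a single dual quaternion, measured in the dual-valued magnitude. Our contribution is the observation that, after the rescaling above, ordinary differentiability in real coordinates replaces all the estimates of dual quotients.

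The next section fixes the notation. In Section \ref{sec:normal}, we record two properties of normalization. In Section \ref{sec:power}, we prove the theorem and deduce the result for general dominant eigenvalues. Section \ref{sec:example} shows that the rates are sharp, and Section \ref{sec:final} concludes the paper.

\section{Dual Quaternions and Dual Quaternion Matrices}

\subsection{Dual quaternions}

We follow the notation of \cite{CQ24}. Let $\epsilon$ be a symbol that commutes with quaternions and satisfies $\epsilon^2=0$. A {\bf dual quaternion} has the form $\dq q=\qu q_{\st}+\qu q_{\I}\epsilon$, where the standard part $\qu q_{\st}$ and the dual part $\qu q_{\I}$ are quaternions. Its conjugate is $\dq q^*=\qu q_{\st}^*+\qu q_{\I}^*\epsilon$, and its squared magnitude is $|\dq q|^2=\dq q^*\dq q$. If both parts are real, it is a {\bf dual number}. We write $\dqset$ for the set of dual quaternions. A number, vector or matrix is {\bf appreciable} if its standard part is nonzero.

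A dual number $a=a_{\st}+a_{\I}\epsilon$ commutes with every dual quaternion. If it is appreciable, it has the inverse $a_{\st}^{-1}-a_{\st}^{-2}a_{\I}\epsilon$. If $a_{\st}>0$, it has exactly one dual number square root with positive standard part, namely $\sqrt a=\sqrt{a_{\st}}+\frac{a_{\I}}{2\sqrt{a_{\st}}}\epsilon$. By the binomial theorem,
\begin{equation}\label{equ:power}
a^k=a_{\st}^k+k\,a_{\st}^{k-1}a_{\I}\,\epsilon .
\end{equation}

For a sequence $z_k$ of dual quaternions or dual quaternion vectors, we write
\[
z_k=O(b_k)+O(c_k)\epsilon
\]
if, as $k\to\infty$, the Euclidean norm of the standard part is $O(b_k)$ and that of the dual part is $O(c_k)$. In particular, $O(0)$ means zero for all large $k$. The notation $z_k=\tilde O_D(c^k)$ of \cite{CQ24} means that both parts are $O(h(k)c^k)$ for some polynomial $h$.

\subsection{Dual quaternion matrices}

The $2$-norm of an appreciable vector $\vdq x\in\dqset^{n\times1}$ is the dual number
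\begin{equation}\label{equ:norm}
\|\vdq x\|_2=\sqrt{\vdq x^*\vdq x}
=\|\vqu x_{\st}\|_2+\frac{sc(\vqu x_{\st}^*\vqu x_{\I})}{\|\vqu x_{\st}\|_2}\,\epsilon ,
\end{equation}
where $^*$ is the conjugate transpose and $sc$ is the real part of a quaternion.

A matrix $\vdq Q\in\dqset^{n\times n}$ is {\bf Hermitian} if $\vdq Q^*=\vdq Q$. By \cite[Theorem 4.1]{QL21}, there are then dual numbers $\lambda_1,\dots,\lambda_n$ and a basis $\vdq u_1,\dots,\vdq u_n$ of $\dqset^{n\times1}$ with
\begin{equation}\label{equ:eig}
\vdq Q\vdq u_j=\lambda_j\vdq u_j,\qquad \vdq u_i^*\vdq u_j=\delta_{ij}.
\end{equation}
This basis is part of the statement of the theorem. No other result on dual quaternion matrices will be used.

\section{Normalization of Dual Quaternion Vectors}\label{sec:normal}

For an appreciable vector $\vdq x$, let $N(\vdq x)=\vdq x/\|\vdq x\|_2$. Its standard part $\vqu x_{\st}/\|\vqu x_{\st}\|_2$ depends only on $\vqu x_{\st}$. We identify $\dqset^{n\times 1}$ with $\mathbb R^{8n}$, in which the appreciable vectors form an open set.

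\begin{Lem}\label{lem:N}
The map $N$ has the following properties.
\begin{itemize}
\item[(i)] $N(c\vdq x)=\sgn(c_{\st})N(\vdq x)$ for every appreciable dual number $c$.
\item[(ii)] $N$ is smooth on the set of appreciable vectors.
\end{itemize}
\end{Lem}

\begin{proof}
$(i)$ The dual number $\sgn(c_{\st})\,c\,\|\vdq x\|_2$ has a positive standard part, and its square is $(c\vdq x)^*(c\vdq x)$. Hence it equals $\|c\vdq x\|_2$.

$(ii)$ By \eqref{equ:norm} and the formula for the inverse, each real coordinate of $N(\vdq x)$ is a polynomial in $1/\|\vqu x_{\st}\|_2$ and the real coordinates of $\vdq x$.
\end{proof}

\section{Convergence of the Power Method}\label{sec:power}

Starting from a vector $\vdq v^{(0)}$ with unit norm, the power method of \cite{CQ24} is
\begin{equation}\label{equ:pm}
\vdq v^{(k+1)}=N\big(\vdq Q\vdq v^{(k)}\big),\qquad
\lambda^{(k)}=\big(\vdq v^{(k)}\big)^*\vdq Q\vdq v^{(k)},\qquad k=0,1,\dots
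\end{equation}
We call it well defined if every $\vdq Q\vdq v^{(k)}$ is appreciable.

\subsection{Strict dominant eigenvalues}

The following is \cite[Theorem 4.1]{CQ24}, with the polynomial factors made explicit.

\begin{Thm}\label{thm:main}
Let $\vdq Q\in\dqset^{n\times n}$ be an appreciable Hermitian matrix with eigenpairs \eqref{equ:eig} such that
\begin{equation}\label{equ:strict}
\lambda_1=\dots=\lambda_l\quad\text{and}\quad
|\lambda_{1,\st}|>|\lambda_{l+1,\st}|\ge\dots\ge|\lambda_{n,\st}|.
\end{equation}
Let $\vdq v^{(0)}=\sum_{j=1}^n\vdq u_j\dq\alpha_j$ have unit norm, with at least one of $\dq\alpha_1,\dots,\dq\alpha_l$ appreciable. Put
\[
s=\sgn(\lambda_{1,\st}),\qquad
r=\left|\frac{\lambda_{l+1,\st}}{\lambda_{1,\st}}\right|,\qquad
\dq\gamma_j=\frac{\dq\alpha_j}{\sqrt{\sum_{i=1}^l|\dq\alpha_i|^2}},\qquad
\vdq w=\sum_{j=1}^l\vdq u_j\dq\gamma_j,
\]
with $r=0$ if $l=n$. Then \eqref{equ:pm} is well defined, $\vdq w$ is a unit norm eigenvector for $\lambda_1$, and
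\begin{align}
s^k\vdq v^{(k)}-\vdq w&=O(r^k)+O(kr^k)\,\epsilon,\label{equ:vec}\\
\lambda^{(k)}-\lambda_1&=O(r^{2k})+O(kr^{2k})\,\epsilon.\label{equ:val}
\end{align}
In particular, $s^k\vdq v^{(k)}=\vdq w+\tilde O_D(r^k)$ and $\lambda^{(k)}=\lambda_1\big(1+\tilde O_D(r^{2k})\big)$.
\end{Thm}

\begin{proof}
\emph{Rescaling.} Since $\vdq Q=\sum_j\lambda_j\vdq u_j\vdq u_j^*$ is appreciable, so is $\lambda_1$. Let
\[
\vdq x_k=\lambda_1^{-k}\vdq Q^k\vdq v^{(0)}=\vdq p+\vdq e_k,
\quad\text{where}\quad
\vdq p=\sum_{j\le l}\vdq u_j\dq\alpha_j,\quad
\vdq e_k=\sum_{j>l}\vdq u_j\dq\alpha_j\Big(\frac{\lambda_j}{\lambda_1}\Big)^k .
\]
The vectors $\vdq x_k$ and $\vdq p$ are appreciable, because $\vdq u_j^*\vdq x_k=\vdq u_j^*\vdq p=\dq\alpha_j$ for $j\le l$. By \eqref{equ:eig}, we have $\vdq w=N(\vdq p)$ and $\vdq Q\vdq w=\lambda_1\vdq w$. Since $\vdq QN(\vdq x_k)=(\lambda_1/\|\vdq x_k\|_2)\,\vdq x_{k+1}$, Lemma \ref{lem:N}(i) and induction show that \eqref{equ:pm} is well defined and
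\begin{equation}\label{equ:key}
s^k\vdq v^{(k)}=N(\vdq x_k)=N(\vdq p+\vdq e_k).
\end{equation}

\emph{The eigenvector.} By \eqref{equ:power} with $a=\lambda_j/\lambda_1$, we have $\vdq e_k=O(r^k)+O(kr^k)\epsilon$, which tends to zero. (If $r=0$, then $\vdq e_k$ vanishes for $k\ge2$.) As $N$ is differentiable at $\vdq p$, the error
\[
\vdq d_k=s^k\vdq v^{(k)}-\vdq w=N(\vdq p+\vdq e_k)-N(\vdq p)
\]
is $O(kr^k)$ in $\mathbb R^{8n}$. Its standard part depends only on $\vqu e_{k,\st}$, so it is $O(r^k)$ for the same reason. This is \eqref{equ:vec}.

\emph{The eigenvalue.} The Hermitian matrix $\vdq B=\vdq Q-\lambda_1\vdq I$ satisfies $\vdq B\vdq w=0$, and hence $\vdq w^*\vdq B=0$. Since $\vdq w+\vdq d_k=\pm\vdq v^{(k)}$ has unit norm,
\[
\lambda^{(k)}-\lambda_1=(\vdq w+\vdq d_k)^*\vdq B(\vdq w+\vdq d_k)=\vdq d_k^*\vdq B\vdq d_k .
\]
Substituting \eqref{equ:vec} and using $\epsilon^2=0$ gives \eqref{equ:val}.
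\end{proof}

\noindent\textbf{Remark 1.} It matters that we divide by $\lambda_1^k$ and not by the real number $\lambda_{1,\st}^k$. The latter choice gives the vectors $\big(1+k\lambda_{1,\I}\lambda_{1,\st}^{-1}\epsilon\big)\vdq x_k$. They are unbounded when $\lambda_{1,\I}\ne0$, so there is no fixed vector at which to differentiate $N$.

\medskip
\noindent\textbf{Remark 2.} In \cite{CQ24}, the eigenvector estimate is displayed as $\vdq v^{(k)}=s^k\vdq w\,(1+\tilde O_D(r^k))$ and is explained as convergence of $s^k\vdq v^{(k)}$ to $\vdq w$ at the rate $\tilde O_D(r^k)$. This is the statement proved above. The bracket cannot be read as a single scalar, since $\vdq v^{(k)}$ need not be a multiple of $\vdq w$; see Section \ref{sec:example}. The scalar reading is correct for the component of $\vdq v^{(k)}$ in the dominant eigenspace, even with the doubled rate. Indeed, by \eqref{equ:key} this component is $s^k\vdq w\theta_k$ with the dual number $\theta_k=\|\vdq p\|_2/\|\vdq x_k\|_2$. Thus $\vdq d_k^*\vdq d_k=2-2\theta_k$, and \eqref{equ:vec} gives $\theta_k=1+\tilde O_D(r^{2k})$.

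\subsection{General dominant eigenvalues}

The case in which the dominant eigenvalues share only their standard parts has a separate proof in \cite[Lemma 4.2]{CQ24}. Since our bounds for the standard parts carry no polynomial factor, it now follows from the theorem.

\begin{Cor}
In Theorem \ref{thm:main}, replace the condition $\lambda_1=\dots=\lambda_l$ in \eqref{equ:strict} by $\lambda_{1,\st}=\dots=\lambda_{l,\st}$. Then \eqref{equ:pm} is well defined, $\vqu w_{\st}$ is a unit norm eigenvector of $\vqu Q_{\st}$ for $\lambda_{1,\st}$, and
\[
s^k\vqu v^{(k)}_{\st}=\vqu w_{\st}+O(r^k),\qquad
\lambda^{(k)}_{\st}=\lambda_{1,\st}\big(1+O(r^{2k})\big).
\]
\end{Cor}

\begin{proof}
Taking standard parts commutes with sums, products, conjugation and $N$. Hence the standard parts of \eqref{equ:pm} are the power iterates of $\vqu Q_{\st}$ started at $\vqu v^{(0)}_{\st}$. This matrix and this vector satisfy the hypotheses of Theorem \ref{thm:main}, with the eigenpairs $(\lambda_{j,\st},\vqu u_{j,\st})$ and the coefficients $\qu\alpha_{j,\st}$.
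\end{proof}

\section{An Example Attaining the Rates}\label{sec:example}

Let $0<r<1$ and $\mu=r+\epsilon$. Take $\vdq Q=\mathrm{diag}(1,\mu)$ and $\vdq v^{(0)}=(1,1)^\top/\sqrt2$. Then $\lambda_1=1$, $\vdq w=(1,0)^\top$, and
\[
\vdq v^{(k)}=\frac{(1,\mu^k)^\top}{\sqrt{1+\mu^{2k}}},\qquad
\lambda^{(k)}-1=\frac{(\mu-1)\mu^{2k}}{1+\mu^{2k}} .
\]
By \eqref{equ:power}, the second entry of $\vdq v^{(k)}-\vdq w$ is
\[
\frac{r^k}{(1+r^{2k})^{1/2}}+\frac{kr^{k-1}}{(1+r^{2k})^{3/2}}\,\epsilon ,
\]
and
\[
\lambda^{(k)}-1=-\frac{(1-r)r^{2k}}{1+r^{2k}}
+\left(\frac{r^{2k}}{1+r^{2k}}-\frac{2k(1-r)r^{2k-1}}{(1+r^{2k})^2}\right)\epsilon .
\]
Thus none of the four orders in \eqref{equ:vec} and \eqref{equ:val} can be lowered. Moreover, $\vdq v^{(k)}$ is never a scalar multiple of $\vdq w$, as claimed in Remark 2.

\section{Final Remarks}\label{sec:final}

We derived the convergence theorem of Cui and Qi, with sharp rates, from the two identities
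\[
s^k\vdq v^{(k)}=N(\vdq p+\vdq e_k)\quad\text{and}\quad
\lambda^{(k)}-\lambda_1=\vdq d_k^*(\vdq Q-\lambda_1\vdq I)\vdq d_k .
\]
The only sequences estimated directly were the powers $(\lambda_j/\lambda_1)^k$.

Two matters lie outside this argument.
\begin{enumerate}
\item As in \cite{CQ24}, the estimates are asymptotic and assume exact arithmetic. Their constants depend on $\vdq Q$ and $\vdq v^{(0)}$.
\item The rescaling uses that $\lambda_1$ commutes with dual quaternions. It therefore does not cover the non-real eigenvalues of the non-Hermitian matrices treated in \cite{YQC25}.
\end{enumerate}

\end{document}
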